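\documentclass[runningheads]{llncs}
\usepackage{latexsym,amsmath}
\usepackage{amssymb}

\newcommand{\ck}{{\mathcal K}}

\begin{document}

\title{Admissible Rules of $LTK_r$: a One-Rule Basis with Multiple Conclusions, No Independent Basis with Single Conclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bases for Admissible Rules of $LTK_r$}
\authorrunning{}
\institute{}

\maketitle

\begin{abstract}
We study bases for the admissible inference rules (without parameters) of $LTK_r$, the linear logic of knowledge with reflexive intransitive time. The admissible multiple-conclusion rules have a basis consisting of one rule in five variables, which mentions no agent. For the ordinary, single-conclusion, admissible rules we find an explicit infinite basis, and we prove that there is no finite basis, no basis in finitely many variables, and no independent basis. These results hold for every finite number of agents. They remain true under any first-order restriction on time-clusters which allows the one-point cluster and at least one larger cluster. If only one-point clusters are allowed, one ordinary rule is a basis.
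\end{abstract}

\noindent{\bf Keywords:} Temporal logic, Multi-agent logic, Admissible rules, Multiple-conclusion rules, Independent bases

\section{Introduction}

Logics of knowledge and time describe agents whose information changes during a computation. Reasoning in such a logic may use any rule under which its theorems are closed. These rules are called admissible, after Lorenzen (\cite{lor}). A decision algorithm recognizes admissible rules one at a time. A {\em basis}, that is, a set of admissible rules from which all the others are derivable, tells us which principles lie behind them. The best bases are finite. Failing this, one looks for an {\em independent} basis, in which no rule is redundant.

V.~Rybakov proved that the admissible rules of ${\bf IPC}$ and ${\bf S4}$ have no finite bases (see \cite{rybbook}). Explicit infinite bases are known for ${\bf IPC}$ (\cite{iem}), for the main transitive modal logics (\cite{jer05}) and for linear temporal logic (\cite{br}). Recently, bases of multiple-conclusion rules were found for the logics ${\bf K}+\Box^n\bot$ (\cite{luka}). Independent bases exist for the pretabular extensions of ${\bf S4}$ and ${\bf IPC}$ (\cite{rkt}) and, as E.~Je\v{r}\'abek showed, for ${\bf IPC}$, ${\bf K4}$, ${\bf GL}$ and ${\bf S4}$ (\cite{jer08}). On the negative side, Rybakov constructed tabular modal logics without independent bases (\cite{ryb95}). A.~Citkin showed that, in a wide class of logics with the disjunction property, bases of multiple-conclusion rules and bases of ordinary rules can be converted into each other (\cite{cit}).

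The logic $LTK_r$ is determined by chains of time-clusters, in which each cluster sees itself and the next one, and the agents' relations act inside the clusters. It was finitely axiomatized in \cite{lrim}. A.~Lukyanchuk and V.~Rybakov studied its admissible rules in \cite{lr14,lr15}. The $SP$-frames of \cite{lr14} consist of a main chain ending in a point $@$, with a side chain of one-point clusters attached to each cluster of the main chain. All side chains have to begin in the same state as $@$, and there may be arbitrarily many of them. Can such a requirement be expressed by finitely many inference rules, or at least by an irredundant set of rules?

In this paper we show that the answer depends on whether a rule may have several conclusions. Put
$$h:=\Box_\sim s\vee\Box_\sim\neg s,\qquad g:=\Box_T^3 s\vee\Box_T^3\neg s.$$
For $n\ge 1$ let $\Pi_n$ consist of the formulas
$$g\to\bigvee_{i=1}^n(p_i\wedge q_i),\qquad h\wedge p_i\to\Box_Tp_i,\qquad p_i\wedge\Diamond_Tq_i\to q_i\qquad(1\le i\le n),$$
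and consider the rules
$$V_n:=\frac{\Pi_n}{q_1\vee\dots\vee q_n},\qquad\qquad V_n^*:=\frac{\Pi_n}{q_1,\ \dots,\ q_n}.$$
We prove that $V_2^*$ alone is a basis for the admissible multiple-conclusion rules of $LTK_r$ (Theorem \ref{tm}), and that $\{V_n\mid n\ge1\}$ is a basis for the ordinary ones (Theorem \ref{ts}). Our main result is that the ordinary admissible rules have no independent basis and no basis in finitely many variables (Theorem \ref{tmain}). We know of no earlier example of a logic with a finite basis of the first kind and no independent basis of the second. The negative result needs no agents, and clusters with two worlds suffice. With one-point clusters only, $V_2$ is a basis. Throughout, rules have no parameters and have at least one conclusion.

The shape of the unifiers in Lemma \ref{lunif} comes from the $SP$-frames of \cite{lr14}, although we use no theorem of \cite{lr14,lr15}. Unification in logics of a next step has been studied through words and graphs in \cite{bt,gm}. We also borrow the method of markers from symbolic dynamics (cf. \cite{boy}) and the colour reduction of \cite{he,cv}. Deducing the absence of an independent basis from the absence of covers is a known scheme (\cite{gor,cz}). The work lies in the construction which makes it applicable (Theorem \ref{tdil}).

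\section{Preliminary Definitions and Facts}

Fix a number $k\ge0$ of agents. Formulas are built from countably many variables by the boolean operations and $\Box_T,\Box_\sim,\Box_1,\dots,\Box_k$. Diamonds are abbreviations. The {\it time degree} of a formula is the depth of nesting of $\Box_T$ in it.

A {\it cluster} is a nonempty set with $k$ equivalence relations $R_1,\dots,R_k$. An {\it $LTK_r$-frame} is the disjoint union of a finite or infinite sequence of clusters $C_0,C_1,\dots$. For $x\in C_i$ and $z\in C_j$ we put $xR_\sim z$ iff $j=i$, and $xR_Tz$ iff $j\in\{i,i+1\}$. Each box is interpreted by the corresponding relation, and $LTK_r$ consists of the formulas valid in all these frames. A finite chain is a p-morphic image of the infinite chain obtained by repeating its last cluster, so infinite chains suffice.

We work in slightly greater generality. {\em From now on $\ck$ is a first-order axiomatizable class of clusters which contains the one-point cluster, and $L=L(\ck)$ is the logic of all infinite chains of clusters from $\ck$.} If $\ck$ contains all clusters, then $L=LTK_r$.

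A {\it letter} is a cluster from $\ck$ with a valuation of all variables. A {\it word} is an infinite sequence $w=w_0w_1\dots$ of letters, regarded as a Kripke model. Its {\it shifts} are $w^{(j)}:=w_jw_{j+1}\dots$, and we write $w'$ for $w^{(1)}$. For a letter $C$ we put $C^\omega:=CCC\dots$. A formula is {\it true at $w$} if it is true at all worlds of $w_0$. For a formula of time degree $d$ this depends only on $w_0,\dots,w_d$.

For a substitution $\sigma$, the word $w^\sigma$ has the same frame as $w$, and a variable $p$ is true in it exactly where $\sigma p$ is true in $w$. Then $\varphi$ is true at a world of $w^\sigma$ iff $\sigma\varphi$ is true at that world of $w$.

An {\it m-rule} is an expression $\Gamma/\Delta$, where $\Gamma,\Delta$ are finite sets of formulas and $\Delta\ne\emptyset$. It is a {\it rule} if $\Delta$ has one element. It is {\it admissible} if, for every substitution $\sigma$ with $\sigma\Gamma\subseteq L$, we have $\sigma\delta\in L$ for some $\delta\in\Delta$. Substitution instances of admissible m-rules are admissible.

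Let $B$ be a set of m-rules. A {\it $B$-theory} is a set $S\supseteq L$, closed under modus ponens and necessitation, such that $\sigma\Gamma\subseteq S$ implies $\sigma\Delta\cap S\neq\emptyset$ for all $\Gamma/\Delta\in B$ and all $\sigma$. An m-rule $\Gamma/\Delta$ is {\it derivable from $B$} if every $B$-theory containing $\Gamma$ meets $\Delta$. This is equivalent to the usual definition by weakening and cut (\cite{ss}). When only rules are involved, it is ordinary derivability in $L$ extended by $B$.

\begin{definition}
A {\it basis} is a set of admissible rules from which all admissible rules are derivable. An {\it m-basis} is defined in the same way for m-rules. A basis is {\it independent} if none of its proper subsets is a basis.
\end{definition}

\begin{definition}
A {\it system} is a class $X$ of words closed under shifts. We write $X\models\varphi$ if $\varphi$ is true at every $w\in X$. A system $X$ {\it validates} $\Gamma/\Delta$ if, for every $\sigma$ with $X\models\sigma\Gamma$, there is $\delta\in\Delta$ with $X\models\sigma\delta$. Otherwise $X$ {\it refutes} $\Gamma/\Delta$.
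\end{definition}

Two facts follow at once. The system $X^\sigma:=\{w^\sigma\mid w\in X\}$ validates every m-rule which $X$ validates. A rule validated by several systems is validated by their union. The second fact fails for m-rules.

\begin{lemma}\label{lcomp}
An m-rule is derivable from $B$ iff it is validated by every system which validates $B$.
\end{lemma}

\begin{proof}
If $X$ validates $B$, then $\{\varphi\mid X\models\sigma\varphi\}$ is a $B$-theory for each $\sigma$. This gives one direction.

For the other, let $S$ be a $B$-theory, and let $X$ consist of all words in which $S$ is true everywhere. It suffices to show that $X\models\varphi$ implies $\varphi\in S$. Suppose $\varphi\notin S$. For every finite $S_0\subseteq S$ and $d\ge1$, the formula $\Box_T^d\bigwedge S_0\to\varphi$ is not in $L$. So in some word $S_0$ is true throughout $w_0,\dots,w_d$, while $\varphi$ fails at a world of $w_0$. Regard words as many-sorted structures, with one sort for each position. Truth of a formula in $w_j$ and membership of its cluster in $\ck$ are first-order conditions. By compactness, $\varphi$ fails at some word of $X$. \qed
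\end{proof}

\section{Construction of the Graphs $G_\Sigma(X)$ and of Unifiers}

Let $\Sigma$ be a finite set of formulas closed under subformulas. The {\it type} of a word $w$ is
$$t_\Sigma(w):=\bigl\{\{\psi\in\Sigma\mid \psi\mbox{ is true at }x\}\ \bigm|\ x\in w_0\bigr\}.$$
A type is {\it thin} if it has one member, and {\it thick} otherwise. A formula from $\Sigma$ {\it fails at} a type if it is missing from some member. For each thick type $v$ fix $\psi_v\in\Sigma$ which belongs to some but not all members of $v$. We shall use four simple properties.

\medskip

(T1) Each condition on finitely many of $t_\Sigma(w),t_\Sigma(w'),t_\Sigma(w^{(2)}),\dots$ is expressed by a formula which is constant on clusters. Indeed, using $\Diamond_\sim$ we can write such a formula $\chi_v$ for the condition $t_\Sigma(w)=v$. If $\varphi$ is constant on clusters, then $(\varphi\wedge\Box_T\varphi)\vee(\neg\varphi\wedge\Diamond_T\varphi)$ says that $\varphi$ is true in the next cluster. For a set $A$ of types we put $\chi_A:=\bigvee_{v\in A}\chi_v$.

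(T2) The type $t_\Sigma(Cw)$ depends only on the letter $C$ and on $v=t_\Sigma(w)$. We denote it by $C\cdot v$. Indeed, $\Box_T\psi$ is true in $C$ iff $\Box_\sim\psi$ is true in $C$ and $\psi$ does not fail at $v$. The same observation shows that, for fixed $u$ and $v$, the condition $C\cdot v=u$ is expressed in $C$ by a formula without $\Box_T$, in the variables of $\Sigma$, which is constant on clusters.

(T3) If $C\cdot v=u$ is thin, the variables of $\Sigma$ are constant on $C$, with the values recorded in $u$. Then $D\cdot v=u$ for every letter $D$ on which they have these constant values. This follows by induction on formulas, since all relations are reflexive.

(T4) If $u_0,u_1,\dots$ are types and $w_j\cdot u_{j+1}=u_j$ for all $j$, then $t_\Sigma(w^{(j)})=u_j$ for all $j$. To see this, let $d$ bound the time degrees in $\Sigma$, and replace the part of $w$ after $w_{j+d}$ by a word of type $u_{j+d+1}$.

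\medskip

By a {\it graph} we mean a finite directed graph whose vertices are divided into thin and thick ones. A path, possibly of length $0$, is {\it thin} if all its vertices, except perhaps the last, are thin.

\begin{definition}
An {\it anchor} of a graph is a thin vertex with a loop. For an anchor $a$, let $P(a)$ be the set of ends of thin paths starting at $a$. Let $Q(a)$ be the set of vertices from which there is a path to $a$ lying entirely in $P(a)$.

For a system $X$, the graph $G_\Sigma(X)$ has the vertices $t_\Sigma(w)$ and the edges $t_\Sigma(w)\to t_\Sigma(w')$, where $w\in X$.
\end{definition}

Thus $a\in Q(a)\subseteq P(a)$. Both sets can only grow when the graph is enlarged. When necessary, we indicate the graph by a subscript.

\begin{lemma}\label{lunif}
Let $\Gamma\cup\Delta\subseteq\Sigma$ and $X\models\Gamma$. Suppose that $G_\Sigma(X)$ has an anchor $a$ such that every $\delta\in\Delta$ fails at some vertex of $Q(a)$. Then $\Gamma/\Delta$ is not admissible.
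\end{lemma}

\begin{proof}
{\it Step 1.} Each vertex of $Q(a)$ lies on a closed path through $a$ inside $P(a)$. So there is a path $v_0\to\dots\to v_n=a$ in $P(a)$ such that every $\delta\in\Delta$ fails at some $v_j$.

Take distinct nodes $r_0,\dots,r_n$, put $@:=r_n$, and label them by $\lambda(r_j):=v_j$. For each $j<n$ choose a thin path of positive length from $a$ to $v_j$. Attach a copy of it leading from $@$ to $r_j$, with new inner nodes labelled by the vertices they copy. Call these copies {\it side chains}. Put $\pi(@):=@$, and for any other node $z$ let $\pi(z)$ be its predecessor on its side chain. For every node $z$, the vertex $\lambda(\pi(z))$ is thin and has an edge to $\lambda(z)$. Let $N$ exceed the sum of $n$ and the lengths of all side chains.

{\it Step 2.} Take a variable $y\notin\Sigma$, and let $w$ be an arbitrary word. Call a position $j$ a {\it signal} if $\Box_\sim y$ is true in $w_j$ and false in $w_{j+1},\dots,w_{j+N}$. Distinct signals are more than $N$ positions apart.

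We assign a node $z_i$ to each position $i$ and declare some positions {\it copied}. For a signal $j$, put $z_j:=@$ and consider the positions $i=j-\ell\ge0$ for $\ell=1,\dots,N$ in turn.
\begin{itemize}
\item If $\ell\le n$, all positions strictly between $i$ and $j$ are copied, and $w_i\cdot v_{n-\ell+1}=v_{n-\ell}$, then $i$ is copied and $z_i:=r_{n-\ell}$.
\item Otherwise $i$ is not copied and $z_i:=\pi(z_{i+1})$.
\end{itemize}
All remaining positions receive $@$. Neither they nor the signals are copied. By the choice of $N$, we have $z_{j-N}=@$ for every signal $j\ge N$. Hence $z_i=\pi(z_{i+1})$ at every position which is not copied.

{\it Step 3.} The node $z_i$, and whether $i$ is copied, are determined by $w_i,\dots,w_{i+2N}$, in a way independent of $i$. By (T1) and (T2), the finitely many conditions involved are expressed by formulas. So there is a substitution $\sigma$ with the following effect on every word $w$. At copied positions, the variables of $\Sigma$ have the same values in $w^\sigma$ as in $w$. At any other position $i$, they have the constant values recorded in the thin type $\lambda(z_i)$.

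Then $(w^\sigma)_i\cdot\lambda(z_{i+1})=\lambda(z_i)$ for all $i$: at copied positions by definition, and elsewhere by (T3). By (T4), the $i$-th shift of $w^\sigma$ has type $\lambda(z_i)$. No formula of $\Gamma$ fails at a vertex of $G_\Sigma(X)$, so $\sigma\Gamma\subseteq L$.

Finally, choose $w$ with $w_i\cdot v_{i+1}=v_i$ for $i<n$, and with $y$ true exactly at the worlds of $w_n$. Then $z_i=r_i$ for $i\le n$. Hence $\sigma\delta\notin L$ for all $\delta\in\Delta$. \qed
\end{proof}

The next lemma explains why one variable $s$ suffices in $g$ and $h$, however large $\Sigma$ is.

\begin{lemma}\label{lmark}
For every $X$ and $\Sigma$ there is a formula $\mu$ such that, for all $w\in X$:

1) $h(\mu)$ is true at $w$ iff $t_\Sigma(w)$ is thin;

2) if $g(\mu)$ is true at $w$, then $t_\Sigma(w)$ is an anchor of $G_\Sigma(X)$.
\end{lemma}

\begin{proof}
Call $w\in X$ {\it loose} if the vertex $t_\Sigma(w)$ has no loop. A {\it colouring} is a map $\kappa$ from $X$ to a finite set such that $\kappa(w)$ is determined by the types of a fixed number of initial shifts of $w$, $\kappa(w)\ne\kappa(w')$ for loose $w$, and $\kappa$ is constant on the other words. One colouring is obtained by giving distinct colours to the vertices without loops, and one further colour to all the rest.

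Suppose a colouring has $c\ge5$ colours. As $\binom{c-1}{2}\ge c$, we may take these colours to be two-element subsets of $\{1,\dots,c-1\}$. Put $\kappa^*(w):=\min(\kappa(w)\setminus\kappa(w'))$ for loose $w$, and $\kappa^*(w):=\min\kappa(w)$ otherwise. Since $\kappa^*(w')\in\kappa(w')$, this is a colouring with $c-1$ colours. By repetition we get a colouring $\kappa$ with values in $\{1,2,3,4\}$. We may assume that the words which are not loose have colour $4$.

Put $\varepsilon(w):=1$ if $\kappa(w)<\kappa(w')$, and $\varepsilon(w):=0$ otherwise. For loose $w$, the four values $\varepsilon(w),\dots,\varepsilon(w^{(3)})$ are not all equal. Four values $1$ would give five increasing colours. If all four were $0$, then $\kappa(w')<\kappa(w)\le4$, so $w'$ would be loose too, and continuing we would get five decreasing colours.

By (T1) there is a formula $\mu$ which, for $w\in X$, has the constant value $\varepsilon(w)$ on $w_0$ if $t_\Sigma(w)$ is thin, and agrees with $\psi_v$ on $w_0$ if $t_\Sigma(w)=v$ is thick. Then 1) is clear. If $g(\mu)$ is true at $w$, then $\mu$ is constant on $w_0\cup\dots\cup w_3$. So the types of $w,\dots,w^{(3)}$ are thin and their values of $\varepsilon$ are equal. Thus $w$ is not loose, which proves 2). \qed
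\end{proof}

\section{Bases for Admissible Inference Rules}

\begin{lemma}\label{lsound}
All $V_n^*$, and hence all $V_n$, are admissible.
\end{lemma}

\begin{proof}
Let $\sigma\Pi_n\subseteq L$, and let $E$ be a one-point letter. Every formula is constant on $E^\omega$, so $\sigma g$ is true there. Hence $\sigma p_i$ and $\sigma q_i$ are true at $E^\omega$ for some $i$. Let $d$ bound their time degrees, and let $w$ be any word.

The formula $\sigma p_i$ is true at $E^{d+1}w$. Since $\sigma h$ is true in one-point clusters, the second premise carries $\sigma p_i$ forward to all of $w_0$. Thus $\sigma p_i\in L$. By the third premise, $\Diamond_T\sigma q_i\to\sigma q_i\in L$. In the word $w_0\dots w_dE^\omega$ this carries $\sigma q_i$ back to all of $w_0$. So $\sigma q_i$ is true at $w$, and $\sigma q_i\in L$. \qed
\end{proof}

Call a pair $(P,Q)$ of sets of vertices {\it closed} if $P$ contains all successors of its thin vertices, and $Q$ contains every vertex of $P$ which has a successor in $Q$. For example, $(P(a),Q(a))$ is closed. Lemma \ref{lmark} immediately gives the following.

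\begin{lemma}\label{lpairs}
Let $(P_1,Q_1),\dots,(P_n,Q_n)$ be closed pairs in $G_\Sigma(X)$ such that every anchor lies in some $P_i\cap Q_i$. Then $X\models\sigma\Pi_n$ for the substitution $\sigma s:=\mu$, $\sigma p_i:=\chi_{P_i}$, $\sigma q_i:=\chi_{Q_i}$.
\end{lemma}

Note that $V_1$ is derivable from each of $V_2$ and $V_2^*$, by identifying variables.

\begin{lemma}\label{lgraph}
Let $X$ be a nonempty system and $G=G_\Sigma(X)$.

1) If $X$ validates $V_1$, then every vertex of $G$ lies in some $P(a)$, and from every vertex there is a path to some anchor.

2) If $X$ validates all $V_n$, then every vertex of $G$ lies in some $Q(a)$.

3) If $X$ validates $V_2^*$, then $Q(a)=G$ for some anchor $a$.
\end{lemma}

\begin{proof}
Each part is an application of Lemma \ref{lpairs}.

1) First use the pair $(P,P)$, where $P$ is the union of all $P(a)$. Then use $(G,Q)$, where $Q$ is the set of vertices from which an anchor can be reached.

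2) By 1), anchors exist. Use the pairs $(P(a),Q(a))$ for all anchors $a$.

3) By 1), there is a minimal set $A$ of anchors with $\bigcup_{b\in A}P(b)=G$. Choose $a\in A$ and put $P:=\bigcup_{b\in A\setminus\{a\}}P(b)$. Applied to $(P(a),P(a))$ and $(P,P)$, the m-rule $V_2^*$ gives $P(a)=G$ or $P=G$. By minimality, $P(a)=G$. Then $Q(a)$ is closed under predecessors, and its complement $D$ is closed under successors. Applied to $(G,Q(a))$ and $(D,D)$, the m-rule gives $Q(a)=G$ or $D=G$. The latter is impossible, as $a\in Q(a)$. \qed
\end{proof}

\begin{theorem}\label{tm}
The single m-rule $V_2^*$ is an m-basis for $L(\ck)$, and in particular for $LTK_r$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lcomp} and \ref{lsound}, it suffices to show that a system $X$ validating $V_2^*$ validates every admissible m-rule. Otherwise, passing to an instance, we get an admissible $\Gamma/\Delta$ with $X\models\Gamma$ and $X\not\models\delta$ for all $\delta\in\Delta$. Let $\Sigma$ be the set of its subformulas. Then Lemmas \ref{lgraph}(3) and \ref{lunif} give a contradiction. \qed
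\end{proof}

\begin{theorem}\label{ts}
The rules $V_n$, $n\ge1$, form a basis for $L(\ck)$, and in particular for $LTK_r$. If all clusters in $\ck$ have one world, then $V_2$ alone is a basis.
\end{theorem}

\begin{proof}
The first assertion is proved as Theorem \ref{tm}, using Lemma \ref{lgraph}(2).

For the second, it suffices to show that, if $X$ validates $V_2$, then every vertex of $G_\Sigma(X)$ lies in some $Q(a)$. By Lemma \ref{lgraph}(1), we only need $P(a)=Q(a)$ for each anchor $a$. Let $D$ be the set of vertices from which $a$ can be reached. As $D$ is closed under predecessors, the substitution
$$s\mapsto\chi_D,\quad p_1\mapsto\top,\quad q_1\mapsto\Box_T\chi_D,\quad p_2\mapsto\neg\chi_D,\quad q_2\mapsto\neg\chi_D$$
makes $\Pi_2$ true in $X$. Hence $X\models\Box_T\chi_D\vee\neg\chi_D$, so $D$ is closed under successors and $P(a)\subseteq D$. All vertices are now thin, so no path leaves $P(a)$. Thus $P(a)=Q(a)$. \qed
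\end{proof}

\section{Absence of Independent Bases}

{\em In this section $\ck$ also contains a cluster with at least two worlds.} We begin with systems given by graphs.

Take a variable $y$ and, for each vertex $v$ of the graphs under consideration, a variable $x_v$. A letter has {\it label} $v$ if

\medskip

(a) $x_v$ is true at all its worlds;

(b) $y$ is false at all its worlds when $v$ is thin, and is not constant when $v$ is thick;

(c) all other variables are false at all its worlds.

\medskip

\noindent For each $v$ we fix a letter with label $v$, with one world if $v$ is thin, and denote it also by $v$. For a graph $F$, let $W(F)$ be the system of all words of labelled letters whose labels form a path in $F$.

\begin{lemma}\label{lbad}
Let $Z\subseteq W(F)$ be a system. If some label occurring in $Z$ lies in no set $Q_F(b)$, then $Z$ refutes some $V_n$.
\end{lemma}

\begin{proof}
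Let $\Sigma$ consist of $y$ and the $x_v$, $v\in F$. The types of words in $Z$ correspond to their first labels, with thin types corresponding to thin labels. So $G_\Sigma(Z)$ is a subgraph of $F$, and Lemma \ref{lgraph}(2) applies. \qed
\end{proof}

\begin{lemma}\label{lgood}
Let $b$ be an anchor of $F$ with $Q_F(b)=F$. For any $\Sigma$ and $\sigma$, the type $\beta:=t_\Sigma((b^\omega)^\sigma)$ is an anchor of $G_\Sigma(W(F)^\sigma)$, and all vertices of this graph lie in $Q(\beta)$. Consequently, $W(F)$ validates all admissible rules.
\end{lemma}

\begin{proof}
The type $t(w):=t_\Sigma(w^\sigma)$ depends only on $w_0,\dots,w_d$, for some fixed $d$, and it is thin when $w_0$ has one world. In particular, $\beta$ is an anchor.

Let $w\in W(F)$. Using a thin path from $b$, we can prefix $w$ by one-point letters so as to get a word of $W(F)$ beginning with $b^{d+1}$. The shifts of this word show that $t(w)\in P(\beta)$. So $P(\beta)$ contains all vertices. We can also continue $w_0\dots w_d$ to a word of $W(F)$ ending in $b^\omega$. Its shifts give a path from $t(w)$ to $\beta$. The last assertion follows by Lemma \ref{lunif}. \qed
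\end{proof}

\begin{lemma}\label{lone}
The rule $V_1$ alone is not a basis.
\end{lemma}

\begin{proof}
Let $F$ have thin vertices $a,b$ with loops, thick vertices $c,d$, and the edges $a\to c\to b\to d\to a$. Then $Q(a)=\{a\}$ and $Q(b)=\{b\}$, so $W(F)$ refutes some $V_n$ by Lemma \ref{lbad}.

Suppose $W(F)\models\sigma\Pi_1$. Then $\sigma p_1$ and $\sigma q_1$ are true at both $a^\omega$ and $b^\omega$. Within $W(F)$, each word can be prefixed by arbitrarily many letters $a$ or by arbitrarily many letters $b$, and each finite initial part can be continued to a word ending in $a^\omega$. As in Lemma \ref{lsound}, we get first $W(F)\models\sigma p_1$ and then $W(F)\models\sigma q_1$. So $W(F)$ validates $V_1$, and Lemma \ref{lcomp} applies. \qed
\end{proof}

The following theorem is the central step. It says that, in the presence of $V_1$, any failure of an admissible rule can be hidden from all rules in a prescribed number of variables.

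\begin{theorem}\label{tdil}
Let $\ck$ contain a cluster with at least two worlds. Let $X$ be a system which validates $V_1$ and refutes some admissible rule. For every $m$ there is a system $Z$ such that

1) $Z$ validates every admissible rule which $X$ validates;

2) $Z$ refutes some admissible rule;

3) $Z$ validates every admissible rule in at most $m$ variables.
\end{theorem}

\begin{proof}
{\it Step 1. Passing to labels.} Take an admissible rule whose premises are true in $X$ and whose conclusion is not. Let $\Sigma_0$ be the set of its subformulas, and let $G:=G_{\Sigma_0}(X)$. By Lemma \ref{lunif}, some vertex $v^*$ lies in no $Q_G(a)$. By Lemma \ref{lgraph}(1), the set $A$ of anchors of $G$ is nonempty.

Let $\tau$ send $x_v$ to $\chi_v$ for $v\in G$, send $y$ to the disjunction of $\chi_v\wedge\psi_v$ over all thick $v\in G$, and send all other variables to $\bot$. Put $Y:=X^\tau$. Then $Y\subseteq W(G)$, the label $v^*$ occurs in $Y$, and $Y$ validates all rules which $X$ validates.

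\medskip

{\it Step 2. Construction of $Z$.} Put $M:=2^m+1$. Take new thin vertices $o_1,\dots,o_M$. For each $a\in A$ take new thin vertices $b_a,e_{a,1},\dots,e_{a,M}$ and new thick vertices $c_a,d_{a,0},\dots,d_{a,M}$. We define two families of graphs.

\medskip

(a) For $a\in A$, the graph $F_a$ has the vertices $a$, $b_a$, $c_a$ and all $e_{a,j}$, $d_{a,j}$. It has loops at $a$, $b_a$, $c_a$ and all $e_{a,j}$, the path
$$a\to d_{a,0}\to d_{a,1}\to\dots\to d_{a,M}\to c_a\to b_a,$$
and, for $1\le j\le M$, the edges
$$b_a\to e_{a,j},\qquad e_{a,j}\to a,\qquad e_{a,j}\to d_{a,j},\qquad e_{a,j}\to c_a.$$

(b) For $1\le l\le M$, the graph $E_l$ has the vertices $o_l$, $c_a$ and $e_{a,j}$, where $a\in A$ and $j\ne l$. It has loops at all vertices, and the edges
$$o_l\to e_{a,j}\to c_a\to o_l\qquad(a\in A,\ j\ne l).$$

Let $H$ be the union of $G$ and all these graphs, and put
$$Z:=Y\ \cup\ \bigcup_{a\in A}W(F_a)\ \cup\ \bigcup_{l=1}^MW(E_l)\ \subseteq\ W(H).$$
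The idea is that a path from $G$ to $o_l$ has to pass all of $d_{a,1},\dots,d_{a,M}$ for some $a$. Thin paths from $o_l$ reach all of these except $d_{a,l}$, whereas thin paths from two different vertices $o_l$ together reach them all.

We have $Q_{F_a}(b_a)=F_a$ and, since $M\ge2$, also $Q_{E_l}(o_l)=E_l$. By Lemma \ref{lgood}, the systems $W(F_a)$ and $W(E_l)$ validate all admissible rules. Validity of rules is preserved by unions, so 1) holds.

\medskip

{\it Step 3. Proof of 2).} By Lemma \ref{lbad}, it suffices to show that $v^*\notin Q_H(b)$ for every anchor $b$ of $H$. Suppose that there is a path from $v^*$ to $b$ inside $P_H(b)$. The only edges leaving $G$ are $a\to d_{a,0}$, and their ends are thick. So a thin path which leaves $G$ stops at once.

If our path stays in $G$, then $b\in A$ and $P_H(b)\cap G=P_G(b)$. Hence $v^*\in Q_G(b)$, a contradiction.

Otherwise, let it first leave $G$ by the edge $a\to d_{a,0}$. Each $d_{a,j}$ is thick and has just one successor, so the path runs through $d_{a,1},\dots,d_{a,M}$. These vertices therefore lie in $P_H(b)$. For $j\ge1$ the only thin predecessor of $d_{a,j}$ is $e_{a,j}$, so $e_{a,j}\in P_H(b)$ for all $j=1,\dots,M$. A thin path to $e_{a,j}$ can start only at $e_{a,j}$, at $b_a$, or at $o_l$ with $l\ne j$. As this applies to every $j$ and $M\ge2$, we get $b=b_a$. A thin path from $b_a$ can enter $G$ only at $a$, so $P_H(b_a)\cap G=P_G(a)$. The initial part of our path now shows that $v^*\in Q_G(a)$, again a contradiction.

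\medskip

{\it Step 4. Proof of 3).} Let $\Gamma/\varphi$ be an admissible rule in at most $m$ variables, let $\Sigma$ be the set of its subformulas, and suppose $Z\models\sigma\Gamma$. By Step 2, $\sigma\varphi$ is true in all $W(F_a)$ and $W(E_l)$. It remains to prove $Y\models\sigma\varphi$.

Put $t(w):=t_\Sigma(w^\sigma)$. Below, $P$ and $Q$ refer to the graph $G_\Sigma(Z^\sigma)$. By Lemma \ref{lunif} applied to $Z^\sigma$, it suffices to find an anchor $\beta$ with $t(Y)\subseteq Q(\beta)$. Fix $N\ge1$ such that $t(w)$ depends only on the first $N$ letters of $w$.

Each $(o_l^\omega)^\sigma$ repeats a single one-point letter, so its type is determined by the values of $m$ variables. Since $M>2^m$, there are $l\ne l'$ with
$$\beta:=t(o_l^\omega)=t(o_{l'}^\omega).$$
By Lemma \ref{lgood}, $\beta$ is an anchor and $Q(\beta)$ contains $t(W(E_l))$ and $t(W(E_{l'}))$. Every $j$ differs from $l$ or from $l'$. Therefore
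\begin{equation}\label{eq1}
t(e_{a,j}^\omega),\ t(c_a^\omega)\in Q(\beta)\qquad(a\in A,\ 1\le j\le M).
\end{equation}

Next we show that
\begin{equation}\label{eq2}
t(a^\omega)\in Q(\beta)\qquad(a\in A).
\end{equation}
The words $e_{a,1}^Na^\omega$ and $e_{a,j}^Nd_{a,j}\dots d_{a,M}c_a^\omega$ belong to $W(F_a)$. They have the same values of $t$ as $e_{a,1}^\omega$ and $e_{a,j}^\omega$, and their first $N$ shift steps give thin paths. So, by (\ref{eq1}),
$$t(a^\omega)\in P(\beta),\qquad t(d_{a,j}\dots d_{a,M}c_a^\omega)\in P(\beta)\quad(1\le j\le M).$$
Now consider $a^Nd_{a,0}\dots d_{a,M}c_a^\omega\in W(F_a)$. Its shifts give a path from $t(a^\omega)$ to $t(c_a^\omega)$. Up to the shift beginning with $d_{a,0}$ this path is thin, and so it stays in $P(\beta)$. We have just seen that the later vertices lie in $P(\beta)$ as well. Since $t(c_a^\omega)\in Q(\beta)$, this proves (\ref{eq2}).

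Finally we use the validity of $V_1$ in $Y$. Let $\Sigma'$ consist of the subformulas of $\sigma\Sigma$, the variable $y$ and the $x_v$, $v\in G$. For any word $w$, the type $t_{\Sigma'}(w)$ determines $t(w)$. This gives a map from $G_{\Sigma'}(Y)$ onto $t(Y)$ which preserves edges and thin vertices.

Let $u$ be an anchor of $G_{\Sigma'}(Y)$, say $u=t_{\Sigma'}(w)=t_{\Sigma'}(w')$ with $w\in Y$. Then $w_0$ and $w_1$ have the same thin label $a$, so $a\in A$. From $w_0\cdot u=u$ we get $a\cdot u=u$ by (T3), and $u=t_{\Sigma'}(a^\omega)$ by (T4). Thus our map sends every anchor to some $t(a^\omega)$, which lies in $Q(\beta)$ by (\ref{eq2}).

By Lemma \ref{lgraph}(1), every vertex of $G_{\Sigma'}(Y)$ is the end of a thin path from an anchor. Hence $t(Y)\subseteq P(\beta)$. By the same lemma, every vertex of $G_{\Sigma'}(Y)$ has a path to an anchor. The image of this path lies in $t(Y)\subseteq P(\beta)$ and ends in $Q(\beta)$. Hence $t(Y)\subseteq Q(\beta)$. \qed
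\end{proof}

Our main result now follows.

\begin{theorem}\label{tmain}
Let $L$ be $LTK_r$ or, more generally, $L(\ck)$ for a first-order axiomatizable class $\ck$ containing the one-point cluster and some larger cluster.

1) Let $B$ be a set of admissible rules from which $V_1$ is derivable. If, for some $m$, adding to $B$ all admissible rules in at most $m$ variables gives a basis, then $B$ is already a basis.

2) The admissible rules of $L$ have no basis in finitely many variables, and in particular no finite basis.

3) The admissible rules of $L$ have no independent basis.
\end{theorem}

\begin{proof}
1) If $B$ is not a basis, Lemma \ref{lcomp} gives a system $X$ which validates $B$, and hence $V_1$, but refutes an admissible rule. The system $Z$ of Theorem \ref{tdil} validates $B$ and all admissible rules in at most $m$ variables, and it still refutes an admissible rule. So these rules do not form a basis.

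2) Otherwise 1), with $B=\{V_1\}$, would contradict Lemma \ref{lone}.

3) Let $B$ be a basis. The rule $V_1$ is derivable from a finite subset $B_0\subseteq B$. By 2) there is a rule $\rho\in B\setminus B_0$. Apply 1) to $B\setminus\{\rho\}$, with $m$ the number of variables of $\rho$. It follows that $B\setminus\{\rho\}$ is a basis. \qed
\end{proof}

\end{document}
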